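# Four Numbers Suffice: Tight Lower Bounds for Integer Coverage of Repeated Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to cover a linear modular environment with $m$ robots is to give each robot a block of adjacent modules. Salaris, Riva, and Amigoni find the best such *integer solution* in time polynomial in the number of modules. When the modules are identical and equally spaced, the input consists of four binary integers, and their algorithm is only pseudo-polynomial. We determine how far it can be improved.

Let $T$ be the time for covering one module and $\ell$ the input length. The best integer makespan can be estimated from above with additive error $T$ in time $\mathrm{poly}(\ell)$, and computed exactly in time $m\cdot\mathrm{poly}(\ell)$. We prove that, for every fixed $\eta\in(0,1)$, lowering the error to $(1-\eta)T$ is PP-hard. Under the Strong Exponential Time Hypothesis, it cannot be done in time $m^{1-\nu}\mathrm{poly}(\ell)$ for any fixed $\nu>0$. If every $R$-th module is of a second type, with $R$ in the input, deciding whether an integer solution meets a deadline is PSPACE-complete. The same method shows that finding the survivor of the Josephus problem is #P-hard when the circle size and the step are given in binary.

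## 1 Introduction

Robots that clean or inspect a tall building meet the same floor many times. Salaris, Riva, and Amigoni [16] model such a building as a *linear modular environment*: $n$ modules attached to a path that starts at the depot. They study the multi-Traveling Salesperson Problem (mTSP) there, with the makespan as objective, and concentrate on *integer solutions*, in which each robot covers a block of adjacent modules alone. They prove that this restriction costs at most the covering time of the largest module. Given the covering times, they find a best integer solution in $\mathcal O(n^2\log n\log m)$ steps.

Their conclusions point out that identical modules allow an exponentially shorter input, and leave that variant open. It looks easy. No tour has to be computed, the order of the blocks is fixed, and a greedy rule is optimal for any deadline. One would expect a formula, or a procedure like Euclid's algorithm, to skip over the robots.

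In this paper, we show that under standard assumptions there is no such shortcut. The main idea is that the digits of the deadline can serve as a program. Each robot is left with some idle time that is too short for one more module. With suitable parameters, the idle time of the $r$-th robot, divided by $T$, follows any prescribed polynomial in $r$ modulo 1. The number of modules covered reveals the sum of these idle times, which we make encode the number of solutions of a formula.

The contributions, all for inputs written in binary, are:

- a method for prescribing the idle times of exponentially many robots through one deadline (Section 4);
- for identical, equally spaced modules, PP-hardness of estimating the best integer makespan from above with error $(1-\eta)T$, and optimality of the linear dependence on $m$ under the Strong Exponential Time Hypothesis (Section 5);
- PSPACE-completeness of the deadline problem for integer solutions with two periodically arranged module types (Section 6);
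- #P-hardness of computing the Josephus survivor (Section 7).

## 2 Related Work

The closest work is [16], which proves no lower bound for computing integer solutions. The usual hardness arguments for the makespan mTSP (see [7]) rely on a difficult graph or on a long list of different lengths. Neither is available when the input is four numbers.

Binary multiplicities alone need not make a problem hard. Bin packing with a constant number of item sizes is polynomial [9]. Our problem has one item size, but the room in a bin depends on the position of its farthest item. On the other side, Manders and Adleman [14] show that finding a bounded solution of a quadratic congruence, a problem with three input integers, is NP-complete. Eppstein [6] proves that iterating a piecewise linear bijection is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$, with the list of pieces in the input. Identical modules lead instead to the one-parameter map $x\mapsto x+\lfloor x/T\rfloor$.

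Maps of this kind also govern the Josephus problem [10, 11, 15]. For $n$ people and step $q$, the classical algorithms take $\mathcal O(n)$ or $\mathcal O(q\log n)$ steps, and [3, 13] give recent variants. These bounds are exponential in the input length. We know of no earlier hardness result for that problem or for the integer-solution problems studied here.

Several ingredients of our proofs are standard. Encoding assignments by residues goes back to [19]. Lemma 4.1 uses modulus-amplifying polynomials, as in [2, 20]. Lemma 5.2 replaces a conjunction by a linear combination with free coefficients and applies Fermat's little theorem, following [5, 18]. Section 6 is inspired by bottleneck machines [4] and by the evaluation of formulas with order-preserving maps [1]. What we add is a way to run these computations inside the greedy allocation of modules.

## 3 Problem Formulation

The modules are numbered $1,\dots,n$, and the depot is the doorway of module 1. A round trip between adjacent doorways takes time $s$, and covering module $h$ takes a given time $t_{tsp}(h)$. An integer solution partitions the modules into at most $m$ intervals. As in [16], the interval $[i,j]$ costs
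$$\sum_{h=i}^{j}t_{tsp}(h)+s(j-1).$$
The makespan is the largest cost of an interval, and $\mathrm{INT}$ is the least makespan of an integer solution.

**Problem 1 (identical modules).** Given positive integers $n,m,s,T$, find $\mathrm{INT}$ when every module takes time $T$.

**Problem 2 (two module types).** Given positive integers $n,m,s,R,T_1,T_2,L$, decide whether $\mathrm{INT}\le L$ when modules $1,R+1,2R+1,\dots$ take time $T_1$ and the others take time $T_2$.

All numbers are in binary, and $\ell$ is the input length. An *estimate with error $E$* is a number $A$ with $\mathrm{INT}\le A\le\mathrm{INT}+E$. We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to the nearest integer, and $[\cdot]$ for the indicator of a condition.

The *Strong Exponential Time Hypothesis* (SETH) [12] states that for every $c<1$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $\mathcal O(2^{cN})$.

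### 3.1 Greedy Allocation

Let $S(x)$ be the total covering time of the $x$ modules farthest from the depot. For $x>n$, we continue the pattern of modules periodically. Given a deadline $L$, put $b=L-s(n-1)$. No solution meets the deadline if $b<0$. For $b\ge0$, define
$$x_0=0,\qquad x_{r+1}=\max\{x\in\mathbb Z_{\ge 0}: S(x)\le S(x_r)+b+sx_r\}.\tag{1}$$

**Lemma 3.1.** *For $b\ge0$, we have $\mathrm{INT}\le L$ if and only if $x_m\ge n$.*

*Proof.* A robot that covers positions $x+1,\dots,x'$, counted from the far end, spends $S(x')-S(x)+s(n-x-1)$. It meets the deadline exactly when $S(x')\le S(x)+b+sx$. The right-hand side increases with $x$. By induction, the $r$ farthest blocks of any solution meeting the deadline contain at most $x_r$ modules. Since $(x_r)$ is non-decreasing, this gives $x_m\ge n$. Conversely, if $x_m\ge n$, the cut points $\min(x_r,n)$ define a solution meeting the deadline. ∎

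For identical modules, (1) reads $x_{r+1}=x_r+\lfloor (b+sx_r)/T\rfloor$. The following elementary upper bounds are the ones we shall match.

**Proposition 3.2.**

(a) *In Problems 1 and 2, $\mathrm{INT}$ can be computed in time $m\cdot\mathrm{poly}(\ell)$ and space $\mathrm{poly}(\ell)$.*

(b) *In Problem 1, an estimate with error $T$ can be computed in time $\mathrm{poly}(\ell)$.*

*Proof.* (a) Use binary search on the integer $L$. For each $L$, follow (1), stopping once $n$ is reached. Since $S$ has a closed form, each step is a binary search in $[0,n]$.

(b) Put $\lambda=(1+s/T)^m$. For integer $y$ we have $(y-T+1)/T\le\lfloor y/T\rfloor\le y/T$. For integer $b\geq0$, induction therefore gives
$$(b-T+1)\frac{\lambda-1}{s}\le x_m\le b\,\frac{\lambda-1}{s}.$$
With $\beta=sn/(\lambda-1)$, Lemma 3.1 yields
$$\lceil\beta\rceil\le\mathrm{INT}-s(n-1)\le\lceil\beta\rceil+T-1.$$
Approximate $1/\lambda$ by repeated squaring with $\mathcal O(\ell)$ bits of precision. Since $1-1/\lambda\ge s/(T+s)$, this suffices to find $\beta$ within $1/2$, and hence an integer $\beta'\in\{\lceil\beta\rceil,\lceil\beta\rceil+1\}$. Return $s(n-1)+\beta'+T-1$. ∎

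### 3.2 Combs

Call the environment a *comb* if each module is a single room joined to its doorway by an edge of length $T/2$.

**Property 1.** *On a comb, the optimal makespan over all solutions equals $\mathrm{INT}$.*

*Proof.* Given any solution, assign each room to one robot that visits it, and discard robots without rooms. Order the others by their highest assigned indices $j_1<j_2<\cdots$, and let $k_i$ be the number of rooms of robot $i$. Its tour costs at least $k_iT+s(j_i-1)$, and $k_1+\dots+k_i\le j_i$. Consecutive blocks of sizes $k_1,k_2,\dots$ therefore cost no more. ∎

Our lower bounds for Problem 1 thus also hold for the unrestricted mTSP on combs.

## 4 Programming the Idle Times

We first describe the sequences that the robots can be made to follow.

**Definition (simple sequence).** Fix a constant $\kappa$. A sequence $(u_r)_{r\ge0}$ is *simple* if it is given as an explicit sum of terms of the form
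$$(ar+a')\,[r\equiv c_1 \bmod p_1]\cdots[r\equiv c_i \bmod p_i],\qquad 0\le i\le\kappa,$$
where $a,a'$ are rationals written in binary and $p_1,\dots,p_i$ are primes written in unary.

In this section, the exponents of polynomial running times depend only on $\kappa$. Polynomials are given by their full lists of coefficients.

### 4.1 From Residues to Polynomials

**Lemma 4.1.** *Given a simple sequence $u$, an integer $M\ge2$, and a rational $\varepsilon>0$, one can compute in polynomial time a polynomial $P$ with rational coefficients such that $\|P(r)-u_r\|\le\varepsilon$ for all integers $0\le r\le M$.*

*Proof.* We show how to multiply a rational polynomial $Q$ of degree at most $D$ by $[r\equiv c\bmod p]$, up to an error $\varepsilon'$ modulo 1.

Take the least $h\ge1$ with $p^h\ge(D+1)M^D/\varepsilon'$. Rounding the coefficients of $Q$ gives an integer polynomial $A$ with $|Q(r)-A(r)/p^h|\le\varepsilon'$ on $[0,M]$. Let
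$$E(r)=\bigl(1-(r-c)^{(p-1)h}\bigr)^h.$$
If $r\equiv c\pmod p$, then $E(r)\equiv1\pmod{p^h}$. Otherwise, Fermat's little theorem gives $E(r)\equiv0\pmod{p^h}$. Hence
$$\bigl\|E(r)A(r)/p^h-[r\equiv c\bmod p]\,Q(r)\bigr\|\le\varepsilon'.$$
The new polynomial has degree at most $D+ph^2$ and is computable in polynomial time.

Multiplication by an indicator does not increase an earlier error modulo 1. Each term of $u$ is therefore approximated within $\kappa\varepsilon'$ by at most $\kappa$ such steps. As $\kappa$ is constant, this takes polynomial time. Choose $\varepsilon'$ so that the errors of all terms sum to at most $\varepsilon$, and add the resulting polynomials. ∎

### 4.2 From Polynomials to Deadlines

We next store the coefficients of a polynomial as the digits of one integer.

**Lemma 4.2.** *Let $a_0,\dots,a_D$ be rationals, let $M\ge2$ and $T\ge2M$ be integers, and put*
$$B=T^{D+1}+\sum_{k=0}^D\lfloor T\{a_k\}\rfloor\,T^k.$$
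*Then $T^{D+1}\le B<2T^{D+1}$. For all integers $c_0,c_1,\dots$ with $|c_k|\le M^k$,*
$$\Bigl\|\sum_{k\ge0}\frac{c_kB}{T^{k+1}}-\sum_{k=0}^Dc_ka_k\Bigr\|\le\frac{5M^{D+1}}{T}.$$

*Proof.* The numbers $d_k=\lfloor T\{a_k\}\rfloor$ are base-$T$ digits, which gives the bounds on $B$. For $k\le D$, both $\{B/T^{k+1}\}$ and $\{a_k\}$ lie in $[d_k/T,(d_k+1)/T)$. These terms contribute an error of at most $\sum_{k\le D}M^k/T\le M^{D+1}/T$. The others contribute at most $\sum_{k>D}2M^kT^{D-k}\le4M^{D+1}/T$. ∎

In the next lemma, $z_r$ plays the role of the time that robot $r$ can spend inside modules, in units of $T$, when $s=1$. The number $e_r$ is what the robot loses by covering whole modules only.

**Lemma 4.3.** *Let a simple sequence $u$, integers $R\ge1$ and $m\ge2$, and the reciprocal $\varepsilon$ of a positive integer be given. One can compute in polynomial time a multiple $T\geq 20Rm$ of $1/\varepsilon$, an integer $b\ge T^3$, and a rational $\Lambda$ with the following property.*

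*Let $x_0=0,x_1,\dots,x_m$ be any sequence, and put*
$$z_r=\frac{b+x_r}{T},\qquad e_r=z_r-(x_{r+1}-x_r).$$
*If $|e_r|\le2$ for all $r<m$, then:*

(i) *$z_r$ is within $\varepsilon$ of $u_r+R\mathbb Z$ for all $r<m$;*

(ii) *$x_m$ is within $\varepsilon$ of $\Lambda-\sum_{r<m}e_r$.*

*Proof.* By Lemma 4.1, compute $P$ with $\|P(r)-u_r/R\|\le\varepsilon/(2R)$ for $0\le r\le m$. Write $P(r)=\sum_{k=0}^Da_k\binom rk$, padding with zeros so that $D\ge2$. Set $T=20Rm^{D+2}/\varepsilon$, take $B$ from Lemma 4.2 with $M=m$, and put $b=RB$.

Let $\alpha=1+1/T$. By definition of $e_r$, we have $b+x_{r+1}=\alpha(b+x_r)-e_r$. Thus
$$b+x_r=b\alpha^r-\sum_{j<r}\alpha^{r-1-j}e_j.\tag{2}$$
For $0\le j\le m$ we have $1\le\alpha^j\le1+2m/T\le2$. So $z_r$ is within $4m/T$ of
$$\frac{b\alpha^r}{T}=R\sum_{k\ge0}\binom rk\frac{B}{T^{k+1}}.$$
Apply Lemma 4.2 with $c_k=\binom rk$. The distance from $z_r$ to $u_r+R\mathbb Z$ is at most
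$$\frac{4m}{T}+\frac{5Rm^{D+1}}{T}+\frac\varepsilon2\le\varepsilon,$$
which proves (i).

For (ii), define $\Lambda=b\sum_{k=1}^{D+1}\binom mkT^{-k}$. The omitted terms of $b\alpha^m-b$ sum to at most $2b(m/T)^{D+2}\le4Rm^{D+2}/T=\varepsilon/5$. Replacing the weights $\alpha^{m-1-j}$ in (2) by 1 changes the sum by at most $4m^2/T\le\varepsilon/5$. ∎

The two conclusions work at different scales. The accumulated losses are too small, relative to $T$, to disturb (i). Yet by (ii) they determine $x_m$ to the last unit.

## 5 Environments with Identical Modules

This section matches both bounds of Proposition 3.2.

**Theorem 5.1.** *Fix $\eta\in(0,1)$, and consider computing an estimate with error $(1-\eta)T$ for Problem 1, even with $s=1$.*

(a) *This task is PP-hard. More precisely, it is PP-hard under many-one reductions to distinguish $\mathrm{INT}\le L$ from $\mathrm{INT}>L+(1-\eta)T$.*

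(b) *Under SETH, it cannot be done in time $m^{1-\nu}\mathrm{poly}(\ell)$ for any fixed $\nu>0$.*

To obtain a gap of almost $T$, we need every idle time to be small while their sum remains hard to compute. We construct such a sequence first.

### 5.1 Small Idle Times with a Hard Sum

**Lemma 5.2.** *Fix an integer $k\geq1$ and a prime $p$. Consider a system of $C\ge1$ constraints of arity at most $k$, given by tables, on $G\ge1$ variables with domain $\{0,\dots,\Delta-1\}$. Let $Z$ be its number of solutions. One can compute an integer $m\geq2$, an $m$-periodic simple sequence $u$, a rational $U$, and a positive integer $V$ such that*
$$\{u_r\}\in\Bigl\{\frac1{2p},\frac3{2p}\Bigr\},\qquad\sum_{r<m}\{u_r\}=U-VZ,\qquad VZ\le m.$$
*The running time is polynomial in $\Delta+G+C$. Its exponent, and $\kappa$, depend only on $k$ and $p$. For fixed $G$ and $C$, we have $m=\mathcal O(\Delta^G)$.*

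*Proof.* Put $J=C+G\ge2$. Let $q_1>\dots>q_J=p$ be the first $J$ primes that are at least $p$. Let $p_1,\dots,p_G$ be the first $G$ primes above $\max(\Delta,q_1)$. All these primes are polynomially bounded, by Chebyshev's estimates. Let $m$ be their product. Bertrand's postulate gives $m=\mathcal O(\Delta^G)$ for fixed $G$ and $C$.

By the Chinese Remainder Theorem, the integers $0\le r<m$ correspond bijectively to the tuples of residues $X_i=r\bmod p_i$ and $Y_j=r\bmod q_j$. We regard $X_i$ as the value of variable $i$. Declare an original constraint violated whenever one of its arguments is at least $\Delta$, and add the $G$ constraints $X_i<\Delta$. There are now $J$ constraints and still $Z$ solutions.

Let $v_j=1$ if constraint $j$ is violated, or if $j>1$ and $Y_{j-1}\ge p$. Otherwise, let $v_j=0$. Define
$$g(r)=\sum_{j=1}^JY_jv_j,\qquad u_r=\frac{g(r)^{p-1}}{p}+\frac1{2p}.$$
Each of the $J^{p-1}$ products in the expansion of $g^{p-1}$ depends on at most $\kappa=(k+2)(p-1)$ residues. Tabulating these products expresses $u$ as a simple sequence in polynomial time. By Fermat's little theorem, $\{u_r\}$ equals $1/(2p)$ if $p\mid g(r)$, and $3/(2p)$ otherwise.

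We count the tuples with $p\mid g$. All the $v_j$ vanish exactly when $X$ is a solution and every $Y_j$ is below $p$. There are $p^JZ$ such tuples, and $g=0$ on each.

For any other tuple, let $j$ be the largest index with $v_j=1$. Then $Y_j<p$, because either $v_{j+1}=0$ or $j=J$. Replacing $Y_j$ by another value in $\{0,\dots,p-1\}$ changes none of the $v_i$. These tuples therefore split into classes of size $p$, and in each class $g$ takes every residue modulo $p$ once.

So $p\mid g$ for exactly $p^JZ+(m-p^JZ)/p$ tuples. Consequently,
$$\sum_{r<m}\{u_r\}=\frac{3m}{2p}-\frac{m}{p^2}-(p-1)p^{J-2}Z.$$
Take $U=3m/(2p)-m/p^2$ and $V=(p-1)p^{J-2}$. Finally, $VZ\le p^JZ\le m$. ∎

### 5.2 The Reduction

*Proof of Theorem 5.1.* Fix a prime $p\ge2/\eta$. Given a constraint system and a threshold $Z_0\ge1$, take $m,u,U,V$ from Lemma 5.2. Apply Lemma 4.3 with $R=1$ and $\varepsilon=1/(8pm)$ to obtain $T,b,\Lambda$.

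Consider the greedy sequence for $s=1$,
$$x_{r+1}=x_r+\Bigl\lfloor\frac{b+x_r}{T}\Bigr\rfloor.$$
It depends on $b$ and $T$ only, so we may choose $n$ afterwards. Here $e_r=\{z_r\}$, and Lemma 4.3 applies. Since $\|u_r\|\ge1/(2p)>\varepsilon$, conclusion (i) gives
$$|e_r-\{u_r\}|\le\varepsilon,\qquad\text{and so}\qquad e_r<2/p.\tag{3}$$
By (ii), the integer $x_m-VZ$ is within $(m+1)\varepsilon<1/2$ of $\Lambda-U$. Rounding $\Lambda-U$ thus gives an integer $K$ with
$$x_m=K+VZ.$$
Set $n=K+VZ_0$ and $L=b+n-1$. The instance is valid, since $n\ge x_1-m\ge T^2-m>0$.

If $Z\ge Z_0$, then $x_m\ge n$, and $\mathrm{INT}\le L$ by Lemma 3.1.

If $Z<Z_0$, then $x_m<n$. Increase $L$, and hence $b$, by $(1-2/p)T$. By (3), $\lfloor z_r+1-2/p\rfloor=\lfloor z_r\rfloor$ for every $r<m$. By induction, the greedy sequence does not change. Hence
$$\mathrm{INT}>L+(1-2/p)T\ge L+(1-\eta)T.$$
An estimate with error $(1-\eta)T$ distinguishes these two cases.

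(a) Deciding whether a 3-CNF formula has at least $Z_0$ satisfying assignments, with $Z_0$ in the input, is PP-complete under many-one reductions [8, 17]. Use $\Delta=2$ and $k=3$.

(b) Suppose the estimate takes time $\mathcal O(m^{1-\nu}\ell^a)$, where we may assume $\nu<1$. Fix $k$, and take a $k$-CNF formula on $N$ variables. For a constant $G\ge k$, split the variables into $G$ groups of $\lceil N/G\rceil$, adding dummy variables if needed. Treat each group as one variable with domain size $\Delta=2^{\lceil N/G\rceil}$. For each set of $k$ groups, one constraint checks all clauses contained in those groups. Thus $C=\binom Gk$ is constant and $m=\mathcal O(2^N)$. Take $Z_0=1$.

The time of the reduction, and hence $\ell$, is at most $\Delta^c\,\mathrm{poly}(N)$, where $c$ depends only on $k$ and $p$. We decide satisfiability in time
$$2^{(1-\nu)N+(a+1)cN/G}\,\mathrm{poly}(N).$$
For large enough $G$, this is $\mathcal O(2^{(1-\nu/2)N})$. The exponent does not depend on $k$, contradicting SETH. ∎

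These instances are very *deep* in the terminology of [16]. Their shape index, the ratio of the module time to the length of the linking path, is $\delta=2T/(n-1)\le4/T$.

## 6 Environments with Two Module Types

With a second module type, the position at which a block ends within the period affects the next robot. This position can serve as a memory.

**Theorem 6.1.** *Problem 2 is PSPACE-complete, even with $s=1$.*

Membership is Proposition 3.2(a). For hardness, we reduce from the truth of a formula
$$\Psi=Q_Ny_N\cdots Q_1y_1\ \varphi(y_1,\dots,y_N),$$
where $Q_j\in\{\exists,\forall\}$ and $\varphi$ is in disjunctive normal form, with at most $N$ literals per term. This problem is PSPACE-complete [19]. Put
$$H=2N+3,\qquad R=(N+1)H,\qquad\gamma=\frac1{2^{N+2}R}.$$
For integer $x$ and real $u$, define
$$\sigma(x)=x-\gamma\,(x\bmod R),\qquad\Phi_u(x)=\max\{x'\in\mathbb Z:\sigma(x')\le\sigma(x)+u\}.$$
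We regard $x$ as a register and $u$ as an instruction. We first write a program that evaluates $\Psi$, and then let the robots run it.

### 6.1 Instructions

The gap $\sigma(x+1)-\sigma(x)$ equals $1+(R-1)\gamma>1$ if $x\equiv-1\pmod R$, and $1-\gamma\in(1/2,1)$ otherwise. Also, $\sigma(x')-\sigma(x)$ differs from $x'-x$ by less than $\gamma R=2^{-N-2}$. It follows that
$$\Phi_u(x)=x+\lfloor u\rfloor\quad\text{if }\|u\|\ge2^{-N-1},\tag{4}$$
$$\Phi_{-1}(x)=x-2+[x\equiv0\bmod R],\qquad\Phi_1(x)=x+1-[x\equiv-1\bmod R].\tag{5}$$

The program runs in rounds $y=0,\dots,2^N-1$. The bits of $y$ are $y_1,\dots,y_N$, with $y_1$ least significant. Every round executes the same list of instructions, each an affine function of $y$ with values in $\gamma\mathbb Z$.

By (4), the instruction $c+1/2$ adds the integer $c$ to the register. For $0\le j\le N$, the instruction $u=y/2^j+2^{-N-1}$ adds $\lfloor y/2^j\rfloor$, and $1-u$ subtracts it. Since $y_j=\lfloor y/2^{j-1}\rfloor-2\lfloor y/2^j\rfloor$, three instructions add or subtract any bit.

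**Lemma 6.2.** *Let $\chi$ be a conjunction of at most $N$ literals, let $|a|\le N+1$, and choose a sign $\pm$. A list of $\mathcal O(N^2)$ instructions acts as follows on registers with $|x|\le N+1$. If $\chi$ holds and $x=a$, it moves $x$ to $a\pm1$. Otherwise, it leaves $x$ unchanged.*

*Proof.* Let $F\le N$ be the number of false literals of $\chi$. We can add or subtract $HF$ with $\mathcal O(HN)$ instructions.

For the plus sign, add $HF-a$, apply $\Phi_{-1}$, add 2, and subtract $HF-a$. For the minus sign, add $HF-a-1$, apply $\Phi_1$, subtract 1, and subtract $HF-a-1$. By (5), the net change is $\pm[x-a+HF\equiv0\bmod R]$. Since $|x-a|<H$ and $R=(N+1)H$, this congruence holds exactly when $x=a$ and $F=0$. ∎

### 6.2 Evaluating the Formula

Positive register values stand for true and negative ones for false. Let $\omega_j=-1$ if $Q_j=\exists$, and $\omega_j=1$ if $Q_j=\forall$. This is the sign of an answer that does not yet settle the $j$-th quantifier.

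Each round has stages $0,1,\dots,N$, built from Lemma 6.2.

- **Stage 0.** For each term of $\varphi$, move $0$ to $1$ if the term holds. Then move $0$ to $-1$ unconditionally.
- **Stage $j\ge1$.** If $y_1=\dots=y_{j-1}=1$ and $y_j=0$, perform the moves $\omega_jj\to\omega_j(j-1)\to\dots\to0$, in this order. If $y_1=\dots=y_j=1$, move $j$ to $j+1$ and $-j$ to $-j-1$.

These moves preserve the range $|x|\le N+1$.

**Lemma 6.3.** *Started at $0$, the register ends at $N+1$ if $\Psi$ is true, and at $-(N+1)$ otherwise.*

*Proof.* A *$j$-segment* consists of the $2^j$ consecutive rounds with given bits $y_{j+1},\dots,y_N$, with the last round cut after stage $j$. We claim that:

1. a $j$-segment fixes every $x$ with $j+1\le|x|\le N+1$;
2. it sends $0$ to $j+1$ if $Q_jy_j\cdots Q_1y_1\,\varphi$ is true, and to $-(j+1)$ otherwise.

For $j=0$, this is the effect of stage 0. For $j\ge1$, a $j$-segment consists of a $(j-1)$-segment with $y_j=0$, stage $j$, a $(j-1)$-segment with $y_j=1$, and stage $j$ again. The stages above $j$ in the middle have no effect, since they require $y_j=1$. None of the four parts moves a value with $|x|\ge j+1$, which proves the first claim.

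Start now from $0$. If the first part returns $-\omega_jj$, the quantifier is settled. The next two parts fix this value, and the last moves it to $-\omega_j(j+1)$. If the first part returns $\omega_jj$, the second resets the register to $0$. The third evaluates the case $y_j=1$, which now decides the quantifier, and the last raises the absolute value to $j+1$. This proves the second claim, and $j=N$ gives the lemma. ∎

*Proof of Theorem 6.1.* Pad each round with the idle instruction $1/2$ until its length is a prime $p$, which is polynomially bounded. Put $m=p2^N$. For $r=py+c$ with $0\le c<p$, let $u_r$ be instruction $c$ of round $y$. On each residue class modulo $p$, $u_r$ is affine in $r$. So $u$ is simple with $\kappa=1$, and $U=\sum_{r<m}(u_r+\gamma/2)$ is computable in polynomial time. Let $\xi_0=0$ and $\xi_{r+1}=\Phi_{u_r}(\xi_r)$ be the register values.

Apply Lemma 4.3 to the sequence $u_r+\gamma/2$, with the modulus $R$ above and $\varepsilon=\gamma/(8m)$. Take
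$$s=1,\qquad T_1=(1+(R-1)\gamma)T,\qquad T_2=(1-\gamma)T.$$
These are integers, since $1/\gamma$ divides $T$. Whenever $R\mid n$, we have $S(x)=T\sigma(x)$, and (1) becomes $x_{r+1}=\Phi_{z_r}(x_r)$. This sequence does not otherwise depend on $n$. It satisfies $-\gamma R<e_r<1+\gamma R$, so conclusion (i) gives
$$z_r=u_r+\gamma/2+\varepsilon_r+Rk_r,\qquad k_r\in\mathbb Z,\quad|\varepsilon_r|\le\varepsilon.$$

All values of $\sigma$ and all the $u_r$ lie in $\gamma\mathbb Z$, while $0<\gamma/2+\varepsilon_r<\gamma$. Hence $\Phi_{u_r+\gamma/2+\varepsilon_r}=\Phi_{u_r}$. Using $\sigma(x+R)=\sigma(x)+R$, induction gives
$$x_r=\xi_r+R\sum_{j<r}k_j,\qquad e_r=u_r+\gamma/2+\varepsilon_r-(\xi_{r+1}-\xi_r).$$
By (ii), the integer $x_m-\xi_m$ is within $(m+1)\varepsilon<1/2$ of $\Lambda-U$. We can thus compute it by rounding, and we take $n=x_m-\xi_m$. It is a multiple of $R$, and it is positive because $x_m\ge x_1\ge T^2-2>N+1$.

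Set $L=b+n-1$. By Lemma 3.1, $\mathrm{INT}\le L$ if and only if $\xi_m\ge0$. By Lemma 6.3, this holds if and only if $\Psi$ is true. ∎

## 7 An Application to the Josephus Problem

People numbered $0,\dots,n-1$ stand in a circle, and every $q$-th remaining person is removed. The survivor satisfies Euler's recurrence (see [3]):
$$\mathrm{Jos}(1,q)=0,\qquad\mathrm{Jos}(n,q)=(\mathrm{Jos}(n-1,q)+q)\bmod n.$$

**Theorem 7.1.** *Computing $\mathrm{Jos}(n,q)$ from $n$ and $q$ in binary is #P-hard under polynomial-time Turing reductions. Three evaluations suffice to count the satisfying assignments of a 3-CNF formula.*

Here the digits of $q$ hold the program. The new difficulty is that we cannot choose the state from which the program starts. We read this state with one evaluation, and cancel it with a slow drift.

*Proof.* Apply Lemma 5.2 to the formula, with $p=2$. Then $\{u_r\}\in\{1/4,3/4\}$, and these values sum to $U-VZ$ over any $m$ consecutive indices.

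Put $\varepsilon=1/(100m)$, $W=m/\varepsilon$, and $M=W+m$. By Lemma 4.1, compute $P$ with $\|P(r)-u_r-r/W\|\le\varepsilon$ for $0\le r\le M$. Write
$$P(j)-P(j-1)=\sum_{k=0}^Da_k(-j)^k.$$
Set $T=5M^{D+2}/\varepsilon$, and let $q$ be the integer $B$ of Lemma 4.2. For $1\le j\le M$,
$$\frac q{T+j}=\sum_{k\ge0}\frac{(-j)^kq}{T^{k+1}},\tag{6}$$
so that lemma gives $\|q/(T+j)-P(j)+P(j-1)\|\le\varepsilon/M$.

Let $w_r=\mathrm{Jos}(T+r,q)/(T+r)\in[0,1)$. Euler's recurrence becomes
$$w_{r+1}\equiv w_r+\frac q{T+r+1}-\frac{w_r}{T+r+1}\pmod1.\tag{7}$$
Put $\theta=w_0-P(0)$. Summing (7) and using $M/T\le\varepsilon$, we get
$$\|w_r-u_r-\theta-r/W\|\le3\varepsilon\qquad(0\le r\le M).$$

The first evaluation gives $\theta$. Compute an integer $0\le a<W$ with $\|\theta+a/W\|\le1/W$. For $a\le r<a+m$ we then have $\|\theta+r/W\|\le\varepsilon$. Since $\|u_r\|=1/4$, it follows that $|w_r-\{u_r\}|\le4\varepsilon$. Hence the number
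$$A=\sum_{r=a}^{a+m-1}\frac{w_r}{T+r+1}$$
satisfies $0\le A<1/4$ and
$$|TA-(U-VZ)|\le m(4\varepsilon+M/T)\le1/20.$$

The other two evaluations give $w_a$ and $w_{a+m}$. By (7),
$$A\equiv w_a-w_{a+m}+\sum_{j=a+1}^{a+m}\frac q{T+j}\pmod1.$$
Truncate each series (6) after $k=D+1$. The total error is at most $4mM^{D+2}/T^2\le1/(100T)$. What remains is the sum of a polynomial over an interval, which the power-sum formulas give in polynomial time. Taking the representative in $[-1/2,1/2)$, we obtain $A$ within $1/(100T)$. So we know $U-VZ$ within $1/10$. As $V$ is a positive integer, this determines $Z$. ∎

## 8 Conclusions and Future Work

For identical, equally spaced modules given in binary, the pseudo-polynomial algorithm of [16] cannot be replaced by a polynomial one unless $\mathrm P=\mathrm{PP}$. An additive error of one module's covering time is achievable in polynomial time. Under SETH, saving any fixed fraction of that error takes essentially as long as following the robots one by one. With a second, periodically placed module type, the deadline problem is PSPACE-complete.

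Some questions remain. The deadline version of Problem 1 is PP-hard and in PSPACE, but we have not identified its exact class. Our tight running-time bound is in terms of $m$. The hard instances have $n$ much larger than $m$, so the best dependence on $n$ alone is open. Finally, the threshold we establish is additive. It does not show that the ratio $1+\delta/2$ of [16] is optimal, nor does it rule out good relative approximations.
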